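\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\mv}{\mathbf{m}}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Weighted Index Coding Outer Bound and its Application to Coded Caching with Unequal Cache Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper extends the acyclic outer bound for unicast index coding and applies the extension to the worst-case load of coded caching with unequal caches and at least as many files as users. Under uncoded placement it gives two closed-form lower bounds, valid for arbitrary cache sizes and arbitrary delivery codes. The first is a continued fraction. A new weighted version of the Maddah-Ali--Niesen scheme attains it at explicit size profiles with any number of distinct sizes. It is also the exact many-user limit when finitely many users have arbitrary sizes within an explicit distance below the common size of the others. The second bound is exact for all size profiles near any equal profile that lies strictly between two corner points, the last segment excepted. Finally, three features of the equal-size solution fail with five users. The acyclic bound is not tight, clique-cover XOR delivery is not optimal, and coding within each file at placement beats every uncoded placement, however large the library.
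\end{abstract}

\section{Introduction}
\label{sec:intro}

In index coding~\cite{birkkol}, a server broadcasts over a noiseless link to receivers that each know some messages and want others. The polymatroid outer bound~\cite{bkl,composite} is strong but hard to evaluate, so applications mostly use its simplest consequence, the \emph{acyclic bound}~\cite{bbjk,composite}.

In coded caching~\cite{man}, the side information is designed before the demands are known. When the caches hold uncoded bits, delivery is an index coding problem. Wan, Tuninetti and Piantanida~\cite{wtpconverse} used the acyclic bound to prove that the Maddah-Ali--Niesen (MAN) scheme is optimal under uncoded placement when there are at least as many files as users. Yu, Maddah-Ali and Avestimehr~\cite{yma} settled the remaining case. In~\cite{wtp}, the starting point of this work, Wan, Tuninetti and Piantanida strengthened the composite coding inner bound~\cite{composite} so that it meets the acyclic bound for this problem. For equal caches, therefore, general index coding bounds determine the optimal load.

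It is natural to ask whether this remains true for unequal caches. Schemes for that case appear in~\cite{wang,danielyu,asadi,izy}. For two users, coded placement is known to help~\cite{cao}. The closest work is by Ibrahim, Zewail and Yener~\cite{izy}, who wrote the best XOR scheme and the best acyclic bound as linear programs. They proved that the two agree for three users, and for $K$ users whose total memory is at most one library or at least $K-1$ libraries. They also reported agreement in their numerical experiments.

\paragraph*{Contributions}
All caching results below concern the worst-case load with $N\ge K$ files. The placement is uncoded except where stated.
\begin{itemize}
\item Theorem~\ref{thm:ic} is an explicit outer bound for unicast index coding that contains the acyclic bound.
\item Theorem~\ref{thm:conv} derives two closed-form lower bounds on the load, valid for all cache sizes.
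\item Theorem~\ref{thm:weighted} constructs weighted MAN schemes that meet the first bound, under a smallness or a divisibility condition on their weights. Corollary~\ref{cor:many} deduces the exact many-user load when $n$ users have arbitrary sizes within $O(1/n)$ below the common size of the rest.
\item Theorem~\ref{thm:near} shows that the second bound is exact on full-dimensional sets of nearly equal sizes. It also shows that the acyclic bound is loose for every $K\ge5$.
\item Theorem~\ref{thm:five} shows, for five users, that the XOR program of~\cite{izy} is not optimal. It also shows that uncoded placement loses to coding within each file, by a margin independent of $N$.
\end{itemize}
So neither program of~\cite{izy} gives the tradeoff in general. We do not determine the load for every size profile.

Our converse uses only Shannon-type inequalities, combined through the Lov\'asz extension~\cite{lovasz}. The second closed-form bound has the form of a rank inequality of Prakash and Krishnan~\cite{pk} for \emph{linear} regenerating codes. Here it is proved for arbitrary delivery codes.

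\paragraph*{Paper Outline}
Section~\ref{sec:model} gives the models and a motivating example. Section~\ref{sec:main} states and proves the results. Section~\ref{sec:conc} discusses what remains open.

\paragraph*{Notation}
We write $[a:b]:=\{a,\dots,b\}$ and $[x]^+:=\max\{x,0\}$. For a set $\Sc$ of users, $\Sc_{<k}$ and $\Sc_{>k}$ are its members below and above $k$, $\mathbf 1_{\Sc}$ is its indicator vector, and $w(\Sc):=\sum_{k\in\Sc}w_k$. The unit mass at $x$ is $\delta_x$.

\section{System Models and Related Results}
\label{sec:model}

\subsection{Caching Problem}

A server holds $N\ge K$ independent files $F_1,\dots,F_N$ of $B$ uniform bits. User $k\in[1:K]$ stores at most $m_kNB$ bits. We number the users so that
\[
0\le m_1\le\dots\le m_K\le1,\qquad\text{and put } z_k:=1-m_k .
\]
Each user $k$ then demands a file $F_{d_k}$, and the server broadcasts at most $RB$ bits. For every demand vector, the error probability must vanish as $B\to\infty$. Let $R^*(\mv)$ be the infimum of $R$ under uncoded placement. It is nonincreasing in $\mv$, and convex by memory sharing. If all $m_k$ equal $t/K$ for an integer $t$, the MAN scheme achieves $R^*=(K-t)/(t+1)$~\cite{man,wtpconverse}.

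Let $F_{i,\Wc}$ be the part of $F_i$ cached by exactly the users in $\Wc$. A \emph{placement distribution} is a probability vector $(a_\Wc:\Wc\subseteq[1:K])$ with $\sum_{\Wc\ni k}a_\Wc\le m_k$ for all $k$.

\subsubsection{XOR Schemes}
In an \emph{XOR scheme}, $|F_{i,\Wc}|=a_\Wc B$ for all $i$. For each set $\Sc$ the server sends the XOR of $|\Sc|$ pieces of $v_\Sc B$ bits, one for each $k\in\Sc$. The piece for $k$ is taken from subfiles $F_{d_k,\Wc}$ with $\Sc\setminus\{k\}\subseteq\Wc$, and the pieces for $k$ partition the bits of $F_{d_k}$ that it lacks. The least load $\sum_\Sc v_\Sc$ is the value $R_{\rm xor}(\mv)$ of the achievability program of~\cite{izy}.

\subsubsection{Acyclic Bound}
For an ordering $\pi$ of the users, let $T_\pi(\Wc)$ be the number of users that precede all members of $\Wc$. The converse program of~\cite{izy} is the dual of
\[
R_{\rm acyc}(\mv):=\min_{a}\max_\pi\sum_\Wc a_\Wc T_\pi(\Wc).
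\]
We have $R_{\rm acyc}\le R^*\le R_{\rm xor}$.

\subsection{Index Coding Problem}

In unicast index coding with $K$ receivers, there is an independent uniform message $M_{k,\Sc}$ for each $k\in\Sc\subseteq[1:K]$. It has $r_{k,\Sc}B+o(B)$ bits, is wanted by receiver $k$, and is known to exactly the receivers in $\Sc\setminus\{k\}$. Load $R$ is achievable if codes of $RB+o(B)$ bits have vanishing error probability.

\subsection{Connecting Caching to Index Coding}
\label{sec:connect}

Take a sequence of caching schemes with uncoded placement whose loads tend to $R^*(\mv)$. Pass to a subsequence along which all normalized subfile sizes converge. For distinct demands put $M_{k,\Sc}=F_{d_k,\Sc\setminus\{k\}}$, and reveal all other bits to everybody. This gives an index code. Averaging over all distinct demand vectors, we obtain a single placement distribution $a$ such that every linear outer bound for index coding holds with
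\begin{equation}
r_{k,\Sc}=a_{\Sc\setminus\{k\}},\qquad R=R^*(\mv).
\label{eq:connect}
\end{equation}

The next example gives a delivery that no XOR scheme can match, as Theorem~\ref{thm:five} will show.

\begin{example}\rm
\label{ex:five}
Let $K=5$ and $\mv=(12,15,15,21,21)/42$. Split each file into $42$ symbols. The subfiles indexed by $\{1,4\}$ and $\{1,5\}$ get $6$ symbols each. The six subfiles indexed by pairs in $[2:5]$ get $5$ each.

Users $2,\dots,5$ receive the subfiles of the second kind through the four MAN transmissions to triples, which take $20$ symbols. It remains to deliver $12$ symbols $x_2$, $12$ symbols $x_3$, $6$ symbols $x_4$ and $6$ symbols $x_5$ to users $2,\dots,5$, and, for each pair $\{j,k\}\subseteq[2:5]$, $5$ symbols $y_{jk}$ to user~$1$. User~$1$ knows every $x$, user~$4$ knows $x_5$, user~$5$ knows $x_4$, and users $j,k$ know $y_{jk}$.

The server sends five sums $x_4\oplus x_5\oplus y_{45}$. With the last $x_4$ and $x_5$, and one $x_2$ from $F_{d_2,\{1,4\}}$, it sends
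\[
X_1=x_4\oplus x_5\oplus x_2\oplus y_{24},\qquad X_2=x_2\oplus y_{24}\oplus y_{25},
\]
where $x_2$ and $y_{24}$ are the same symbols in both sums. User~$4$ decodes from $X_1$, user~$2$ from $X_2$, and user~$5$ from $X_1\oplus X_2$. User~$1$ obtains both $y_{24}$ and $y_{25}$.

The other eleven $x_2$ are XORed one-to-one with four $y_{24}$, four $y_{25}$ and three $y_{23}$. The twelve $x_3$ are XORed one-to-one with five $y_{34}$, five $y_{35}$ and two $y_{23}$. The load is $(20+5+2+11+12)/42=25/21$. As in~\cite[Example~1]{wtp}, a receiver benefits from adding transmissions.\hfill$\square$
\end{example}

\section{Weighted Outer Bound and its Application to the Caching Problem}
\label{sec:main}

\subsection{Weighted Index Coding Outer Bound}

The acyclic bound counts a message only if no earlier receiver knows it. The following bound gives each message a budget $T$ instead. Every earlier receiver that knows the message uses up a part of that budget.

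\begin{thm}[Weighted Outer Bound]
\label{thm:ic}
Suppose that load $R$ is achievable for a unicast index coding problem. For every numbering of the receivers, all $w_1,\dots,w_K\ge0$ and all $T\ge0$,
\begin{equation}
\sum_{k}\sum_{\Sc\ni k}\min\big\{w_k,[T-w(\Sc_{<k})]^+\big\}\,r_{k,\Sc}\le TR .
\label{eq:ic}
\end{equation}
\end{thm}

With unit weights and integer $T$, this says that the messages known to fewer than $T$ earlier receivers have total size at most $TR$. The case $T=1$ is the acyclic bound.

\begin{IEEEproof}
Let $X$ be the broadcast. For a family $\Lc$ of sets of receivers, define
\[
h(\Lc):=H\big(X\,\big|\,(M_{j,\Sc}:\Sc\notin\Lc,\ j\in\Sc)\big).
\]
Then $h(\emptyset)=0$ and $0\le h\le RB+o(B)$. The messages are independent, so $h$ is submodular.

Put $\Lc^{-k}:=\{\Sc\in\Lc:k\notin\Sc\}$. The conditioning in $h(\Lc^{-k})$ exceeds that in $h(\Lc)$ by the messages with $k\in\Sc\in\Lc$. Reveal first those that receiver $k$ does not want. All its side information is then in the conditioning, so the others can be decoded from $X$. Fano's inequality gives
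\begin{equation}
h(\Lc)\ge h(\Lc^{-k})+B\sum_{\Sc\in\Lc:\,k\in\Sc}r_{k,\Sc}-o(B).
\label{eq:decode}
\end{equation}

For a nonnegative function $f$ on sets, let
\[
\hat h(f):=\int_0^\infty h(\{\Sc:f(\Sc)>y\})\,dy .
\]
This extension of a submodular function is convex and positively homogeneous~\cite{lovasz}. Hence $\hat h(f+g)\le\hat h(f)+\hat h(g)$.

Let $f_k(\Sc):=[T-w(\Sc_{<k})]^+$ and $p_k:=\min\{w_k,f_k\}$. Split the integral for $\hat h(f_k)$ at $y=w_k$, and apply~\eqref{eq:decode} for $y<w_k$. This gives
\begin{align*}
\hat h(f_k)\ge{}&\hat h\big([f_k-w_k]^+\big)+\hat h\big(p_k1\{k\notin\Sc\}\big)\\
&+B\sum_{\Sc\ni k}p_k(\Sc)r_{k,\Sc}-o(B).
\end{align*}
The two arguments of $\hat h$ on the right add up to $f_{k+1}$, so the first two terms sum to at least $\hat h(f_{k+1})$. Sum over $k$, and use $\hat h(f_1)\le TRB+o(B)$ and $\hat h(f_{K+1})\ge0$.
\end{IEEEproof}

\subsection{Converse for Arbitrary Cache Sizes}

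\begin{thm}
\label{thm:conv}
Let $N\ge K$ and $m_1\le\dots\le m_K$. Define
\begin{equation}
\theta_{K+1}:=0,\qquad \theta_k:=\frac{z_k^2}{2z_k-\theta_{k+1}},
\label{eq:cf}
\end{equation}
with $\theta_k:=0$ if $z_k=0$. Under uncoded placement,
\begin{equation}
R^*(\mv)\ge\frac{\theta_1}{1-\theta_1},
\label{eq:first}
\end{equation}
and for each $t\in[0:K-1]$,
\begin{equation}
R^*(\mv)\ge G_t(\mv):=\frac{\sum_k(K+1-k)z_k-\binom{K-t}{2}}{\binom{t+2}{2}} .
\label{eq:second}
\end{equation}
\end{thm}

For $m_k=t/K$, both bounds equal $(K-t)/(t+1)$. In general, $G_t$ is the line through the MAN corners $t$ and $t+1$, evaluated at the average of the cache sizes with weights $K,K-1,\dots,1$.

\begin{IEEEproof}
Let $a$ and $R$ be as in~\eqref{eq:connect}.

\emph{First bound.} Take any $w_k\ge0$ and put
\[
\Omega_k:=1+\sum_{j\ge k}w_j .
\]
Take $A,C\ge0$ with $A+C=\Omega_1$. For a set $\Wc$ define
\begin{equation}
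A_k:=A-w(\Wc_{<k}),\quad C_k:=C-w([1:k-1]\setminus\Wc),
\label{eq:state}
\end{equation}
so that $A_k+C_k=\Omega_k$. Integrate~\eqref{eq:ic} over $T\in[0,A]$. The right side becomes $A^2R/2$. For $k\notin\Wc$, the coefficient of $r_{k,\Wc\cup\{k\}}=a_\Wc$ becomes
\[
q_k=\int_{A_k-w_k}^{A_k}[y]^+dy\ \ge\ w_k\Big(A_k-\frac{w_k}{2}\Big).
\]
For every $\Wc$, the following sum telescopes:
\begin{align*}
\sum_{k\notin\Wc}(w_k\Omega_{k+1}-q_k)&\le\sum_{k\notin\Wc}w_k\Big(C_k-\frac{w_k}{2}\Big)\\
&=\frac{C^2-C_{K+1}^2}{2}\le\frac{C^2}{2}.
\end{align*}
Average over $a$, use $\sum_{\Wc\not\ni k}a_\Wc\ge z_k$, and choose $A=\Omega_1/(1+R)$. This yields
\begin{equation}
2\sum_kw_k\Omega_{k+1}z_k\le C^2+A^2R=\Omega_1^2\,\frac{R}{1+R}.
\label{eq:quad}
\end{equation}

Backward induction gives $\theta_{k+1}\le\theta_k\le z_k$ and $\theta_k<1$. Starting from $k=K$, choose $w_k=g_k\Omega_{k+1}$, where $g_k:=1-\theta_{k+1}/z_k\ge0$, and $g_k:=0$ if $z_k=0$. The recursion~\eqref{eq:cf} then reads
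\begin{equation}
\theta_{k+1}=(1-g_k)z_k,\qquad \theta_k=\frac{z_k}{1+g_k}.
\label{eq:g}
\end{equation}
It follows that $\theta_k\Omega_k^2=2w_k\Omega_{k+1}z_k+\theta_{k+1}\Omega_{k+1}^2$. So the left side of~\eqref{eq:quad} equals $\theta_1\Omega_1^2$, which proves~\eqref{eq:first}.

\emph{Second bound.} Take unit weights and sum~\eqref{eq:ic} over $T\in[1:t+1]$. With $q_k(\Wc):=[t+1-|\Wc_{<k}|]^+$,
\begin{equation}
\sum_\Wc a_\Wc\sum_{k\notin\Wc}q_k(\Wc)\le\binom{t+2}{2}R .
\label{eq:sumT}
\end{equation}
If $k\notin\Wc$ is preceded by $l$ other nonmembers, then $K+1-k-q_k(\Wc)\le K-t-1-l$. Summing over $l$ gives
\begin{equation}
\sum_{k\notin\Wc}\big(K+1-k-q_k(\Wc)\big)\le\binom{K-t}{2},
\label{eq:perbit}
\end{equation}
with equality exactly when $|\Wc|\in\{t,t+1\}$. Average~\eqref{eq:perbit} over $a$ and add~\eqref{eq:sumT}.
\end{IEEEproof}

We will need the cases of equality for XOR schemes. If bits of $F_{d_k,\Wc}$ are sent to user $k$ in transmission $\Sc$, then $q_k(\Wc)\le q_k(\Sc)$. Also $\sum_{k\in\Sc}q_k(\Sc)\le\binom{t+2}{2}$, with equality exactly when $|\Sc|\ge t+1$. These two facts give~\eqref{eq:sumT} directly. Hence an XOR scheme has load $G_t(\mv)$ if and only if:
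\begin{itemize}
\item[(E1)] all caches are full, and $a_\Wc>0$ implies $|\Wc|\in\{t,t+1\}$;
\item[(E2)] $v_\Sc>0$ implies $|\Sc|\ge t+1$;
\item[(E3)] bits of $F_{d_k,\Wc}$ go to user $k$ only in transmissions with $\Sc_{<k}=\Wc_{<k}$.
\end{itemize}
Condition (E1) is necessary for equality in~\eqref{eq:second} under any delivery.

\subsection{Weighted Schemes that Meet the First Bound}

The MAN scheme caches each bit at a fixed number of users. The next scheme caches each bit at a set of users of fixed total weight, and heavier users get smaller caches.

\begin{thm}[Weighted MAN Schemes]
\label{thm:weighted}
Let $N\ge K$. Let $w_1\ge\dots\ge w_K=1$ be integers, and let $A,C$ be positive integers with $A+C=\Omega_1$. Assume one of the following.
\begin{itemize}
\item[(a)] For some $n\in[1:K-1]$, we have $w_k=1$ for all $k>n$, and $5nw_1\le\min\{A,C\}$.
\item[(b)] $w_1$ divides $A$, each $w_{k+1}$ divides $w_k$, and each $w_k$ divides $\Omega_{k+1}$.
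\end{itemize}
Define the cache sizes by
\begin{equation}
z_1=\frac{C}{\Omega_2},\qquad z_{k+1}=z_k\,\frac{\Omega_{k+1}-w_k}{\Omega_{k+1}-w_{k+1}} .
\label{eq:profile}
\end{equation}
Then $R^*(\mv)=R_{\rm xor}(\mv)=C/A=\theta_1/(1-\theta_1)$.
\end{thm}

\begin{IEEEproof}
\emph{Placement and transmissions.} We define two laws $\mu,\nu$ on subsets of $[1:K]$ by deciding on users $1,\dots,K$ in turn. With $A_k,C_k$ computed by~\eqref{eq:state} from the earlier decisions, the probabilities are
\[
\begin{array}{c|cc}
 &\text{include }k&\text{exclude }k\\\hline
\mu&(A_k-w_k)/\Omega_{k+1}&C_k/\Omega_{k+1}\\
\nu&A_k/\Omega_{k+1}&(C_k-w_k)/\Omega_{k+1}
\end{array}
\]
These are nonnegative at every state that is reached. Under (b), $A_k$ and $C_k$ are nonnegative multiples of $w_k$; moreover $A_k$ stays positive under $\mu$, and $C_k$ stays positive under $\nu$. Under (a), all numerators are positive for $k\le n$, and the previous argument applies for $k>n$.

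Set $a_\Wc=\mu(\Wc)$ and $v_\Sc=(C/A)\nu(\Sc)$. The load is $C/A$. With $g_k=w_k/\Omega_{k+1}$,
\[
\mu(k\notin\Wc)=\frac{\mathbb E_\mu C_k}{\Omega_{k+1}},\qquad \mathbb E_\mu C_{k+1}=(1-g_k)\,\mathbb E_\mu C_k .
\]
So the cache sizes are those in~\eqref{eq:profile}, and they are nondecreasing. The numbers $\mathbb E_\mu C_k/\Omega_k$ satisfy~\eqref{eq:g}, and vanish for $k=K+1$ because $g_K=1$. They therefore equal $\theta_k$. Thus $\theta_1=C/(A+C)$, and the load meets~\eqref{eq:first}. It remains to assign the pieces.

\emph{Balance.} For $\Pc\subseteq[1:j-1]$,
\[
A\,\mu(\Wc_{<j}=\Pc)\,C_j=C\,\nu(\Sc_{<j}=\Pc)\,A_j .
\]
This holds for $j=1$. Including $j$ multiplies both sides by $(A_j-w_j)/\Omega_{j+1}$, and excluding it multiplies both by $(C_j-w_j)/\Omega_{j+1}$. Consequently
\begin{equation}
\mu(\Wc_{<j}=\Pc,\,j\notin\Wc)=\tfrac CA\,\nu(\Sc_{<j}=\Pc,\,j\in\Sc).
\label{eq:balance}
\end{equation}
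Fix $j$ and $\Pc$ for which this mass is positive, and condition $\mu$ and $\nu$ on the two events. It suffices to couple the conditional laws so that $\Sc_{>j}\subseteq\Wc_{>j}$. Scaled by~\eqref{eq:balance}, the coupling specifies how much of $F_{d_j,\Wc}$ goes into transmission $\Sc$.

\emph{Coupling under (b).} Suppose that the users before $k$ are coupled, and that $D:=A_k(\Wc)-A_k(\Sc)$ is a positive multiple of $w_k$. This holds for $k=j+1$, where $D=w_j$. The inclusion probability for $\Wc$ exceeds that for $\Sc$ by $(D-w_k)/\Omega_{k+1}\ge0$, so we can couple user $k$ monotonically. The gap $D$ changes only if $k$ enters $\Wc$ alone. That requires $D\ge2w_k$ and lowers $D$ by $w_k$. So the new gap is a positive multiple of $w_{k+1}$, and the induction continues.

\emph{Coupling under (a).} The preceding argument handles the users after $n$ whenever they start with $D\ge1$. This settles $j\ge n$. For $j<n$, let $\mu',\nu'$ be the conditional laws restricted to $[j+1:n]$. We show that $\nu'$ arises from $\mu'$ by deleting at most one user, whose weight is less than $w_j$. That leaves $D\ge1$.

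For $\Ic\subseteq[j+1:n]$, say that user $k$ has \emph{lag} $s$ if its inclusion probability is
\[
\frac{A-w(\Pc)-w(\Ic_{<k})-s}{\Omega_{k+1}} .
\]
The lag is $w_k$ under $\mu'$ and $w_j$ under $\nu'$. For lags in $[w_k,2w_1]$, the numerators of both the inclusion and the exclusion probability are at least
\begin{equation}
\min\{A,C\}-nw_1\ge4nw_1 .
\label{eq:big}
\end{equation}
Changing a lag within this range changes a numerator by a factor of at most $1+1/(2n)$. So a product of at most $n$ numerators changes by a factor of at most $e^{1/2}$.

Let $Q_k(x)$ be the law on subsets of $[k+1:n]$ generated by the rule for $\nu$ from the state $A_{k+1}=x$. Let $P$ be a law whose inclusion numerators exceed those of $Q_k(x)$ by constants $c_l$. Switching from one rule to the other, one user at a time, gives
\begin{align}
P-Q_k(x)={}&\sum_{l=k+1}^n\frac{c_l}{\Omega_{l+1}}\sum_{\Jc\subseteq[k+1:l-1]}P(\Ic_{<l}=\Jc)\notag\\
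&\cdot\delta_\Jc\otimes\Big[(\delta_{\rm in}-\delta_{\rm out})\otimes Q_l(x'-w_l)\notag\\
&\quad+\delta_{\rm out}\otimes\big(Q_l(x'-w_l)-Q_l(x')\big)\Big].
\label{eq:hybrid}
\end{align}
Here $x'=x-w(\Jc)$, and ``in'' and ``out'' are the two decisions on user $l$.

Apply~\eqref{eq:hybrid} to $\mu'-\nu'$, where $c_l=w_j-w_l$. The last difference in~\eqref{eq:hybrid} has the same form as the left side, with all constants equal to $-w_l$. Expanding repeatedly, we obtain
\begin{equation}
\mu'-\nu'=\sum_\Ic\sum_{l\in\Ic}\Phi_l(\Ic)\,(\delta_\Ic-\delta_{\Ic\setminus\{l\}}).
\label{eq:flow}
\end{equation}
Here $\Phi_l(\Ic)$ is a sum over the sequences $j<k_1<\dots<k_p=l$ with $k_1,\dots,k_{p-1}\notin\Ic$. The term of such a sequence is
\[
(-1)^{p-1}\,\frac{(w_j-w_{k_1})\,w_{k_1}\cdots w_{k_{p-1}}}{\prod_{k=j+1}^n\Omega_{k+1}}\prod_{k\notin\{k_1,\dots,k_p\}}\tilde\omega_k ,
\]
where $k$ ranges over $[j+1:n]$ and $\tilde\omega_k$ is the numerator of the decision on $k$ in $\Ic$. Its lag is $w_k$ before $k_1$, is $w_j+w_{k_i}$ between $k_i$ and $k_{i+1}$, and is $w_j$ after $l$.

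Let $\omega_l$ be the inclusion numerator of $l$ under $\mu'$, and put $U:=(w_j-w_l)\mu'(\Ic)/\omega_l$. The term with $p=1$ lies between $e^{-1/2}U$ and $e^{1/2}U$. The weights are sorted, so $0\le w_j-w_{k_1}\le w_j-w_l$. By~\eqref{eq:big}, each other term has absolute value at most $e^{1/2}U(4n)^{-(p-1)}$. Together these terms contribute at most $e^{1/2}(e^{1/4}-1)U\le e^{-1/2}U$. Hence
\[
0\le\Phi_l(\Ic)\le e^{3/4}U\le\mu'(\Ic)/n,
\]
and $\Phi_l=0$ if $w_l=w_j$. Now draw $\Ic$ from $\mu'$ and delete at most one user, choosing $l\in\Ic$ with probability $\Phi_l(\Ic)/\mu'(\Ic)$. By~\eqref{eq:flow}, the result has law $\nu'$.
\end{IEEEproof}

\begin{example}\rm
Unit weights recover the MAN scheme with $t=A-1$. The weights $(4,2,2,2,1,1,1,1,1)$ with $A=C=8$ satisfy (b). They give one cache of size $1/3$, three of size $7/15$ and five of size $43/75$. The optimal load is exactly $1$.\hfill$\square$
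\end{example}

As the number of users grows, the profiles in case (a) fill a region with nonempty interior.

\begin{cor}[Exact Many-User Load]
\label{cor:many}
Fix $n$ and $0<m_1\le\dots\le m_n\le m<1$. Let the other $K-n$ users have cache size $m$, and let $N\ge K$. Compute $\theta_1$ by the recursion in~\eqref{eq:cf}, starting from $\theta_{n+1}=1-m$. If
\begin{equation}
5n\,(1-\theta_1/z_1)<\min\{\theta_1,1-\theta_1\},
\label{eq:cond}
\end{equation}
then $\lim_{K\to\infty}R^*=\theta_1/(1-\theta_1)$. Condition~\eqref{eq:cond} holds whenever $5n(m-m_1)<(1-m_1)\min\{m_1,1-m\}$.
\end{cor}

\begin{IEEEproof}
For finite $K$, the recursion gives $\theta_{n+1}=(1-m)(K-n)/(K-n+1)$. So~\eqref{eq:first} yields the lower bound.

For the upper bound, define $g_1,\dots,g_n$ by~\eqref{eq:g} from the limiting values $\theta_k$. Put $\Omega^*_{n+1}=1$, $w_k^*=g_k\Omega^*_{k+1}$ and $\Omega^*_k=\Omega^*_{k+1}+w_k^*$. By~\eqref{eq:g}, these numbers satisfy the second relation in~\eqref{eq:profile} for $k<n$. Hence $w_1^*\ge\dots\ge w_n^*$. Take $w_k=\lfloor(K-n+1)w_k^*\rfloor+1$ for $k\le n$, unit weights for $k>n$, and $C=\lfloor\theta_1\Omega_1\rfloor$.

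Since $w_1^*/\Omega_1^*=1-\theta_1/z_1$, condition (a) holds for large $K$. By~\eqref{eq:g}, the resulting cache sizes converge to the prescribed ones, and $C/A\to\theta_1/(1-\theta_1)$. Any excess memory is removed by serving a vanishing fraction of each file with the MAN scheme for size $m_1/2$, whose load is bounded in $K$. The last claim follows from $1-m\le\theta_1\le1-m_1$.
\end{IEEEproof}

\subsection{Nearly Equal Cache Sizes}

\begin{thm}
\label{thm:near}
Let $N\ge K$, $t\in[0:K-2]$ and $t/K<m<(t+1)/K$. For all sorted $\mv$ in a neighborhood of $(m,\dots,m)$,
\[
R^*(\mv)=R_{\rm xor}(\mv)=G_t(\mv).
\]
If moreover $1\le t\le K-4$ and $m_{K-1}<m_K$, then $R_{\rm acyc}(\mv)<R^*(\mv)$.
\end{thm}

\begin{IEEEproof}
\emph{Achievability.} The MAN schemes with parameters $t$ and $t+1$ satisfy (E1)--(E3). We construct one more such scheme for each $n\in[1:K-1]$. Let $b(\Wc):=|\Wc\cap[1:n]|$ and
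\[
i:=\min\{t,n-1\},\quad \alpha:=t+1-i,\quad\beta:=K-n-t+i .
\]
Both $\alpha$ and $\beta$ are positive. Up to a common normalization, the nonzero sizes are
\begin{align*}
a_\Wc&=\alpha\ \text{ for }|\Wc|=t+1,\ b(\Wc)\le i,\\
a_\Wc&=\beta\ \text{ for }|\Wc|=t,\ b(\Wc)>i,\\
v_\Sc&=\alpha\ \text{ for }|\Sc|=t+2,\ b(\Sc)\le i,\\
v_\Sc&=\beta\ \text{ for }|\Sc|=t+1,\ b(\Sc)>i .
\end{align*}
For $k\notin\Wc$, send $F_{d_k,\Wc}$ in transmission $\Wc\cup\{k\}$, unless $k\le n$ and $b(\Wc)=i$. In that case $\Wc$ has $\alpha$ members $l>n$, and we send one unit in each transmission $(\Wc\setminus\{l\})\cup\{k\}$. Each $\Sc\ni k$ with $|\Sc|=t+1$ and $b(\Sc)=i+1$ omits $\beta$ users $l>n$, so it receives exactly $\beta$ units. This is an XOR scheme, and (E1)--(E3) hold.

Its cache sizes are constant on $[1:n]$ and on $[n+1:K]$. Let $k\le n<l$. Every bit wanted by $l$ and cached by $k$ is sent in a transmission that contains both users. Some bits wanted by $k$ and cached by $l$ are not. Pieces in a transmission have equal length, so $\Delta_n:=m_l-m_k>0$.

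Given a sorted $\mv$ near $(m,\dots,m)$, use scheme $n$ on a fraction $(m_{n+1}-m_n)/\Delta_n$ of each file. These fractions are small, and all users have the same memory left. The two MAN schemes, both with positive fractions, use up that memory on the rest of each file. Since $G_t$ is affine, the load is $G_t(\mv)$.

\emph{Looseness of the acyclic bound.} Suppose that $R_{\rm acyc}(\mv)=G_t(\mv)$. Linear programming duality gives a random ordering $\pi$ and a nonincreasing affine function $\ell$ with
\[
\ell(\mv)=G_t(\mv),\qquad \ell(\mathbf 1_\Wc)\le\mathbb E\,T_\pi(\Wc)\ \text{ for all }\Wc .
\]
Then $\ell\le R_{\rm acyc}$ everywhere, so $\ell\le G_t$ at each of the schemes above. Both MAN schemes and scheme $K-1$ are used with positive fractions. Hence $\ell=G_t$ at these three profiles, and so on the plane $m_1=\dots=m_{K-1}$ that they span.

Let $s\in\{t,t+1\}$. Over all $s$-sets, both $\ell(\mathbf 1_\Wc)$ and $T_\pi(\Wc)$ have average $(K-s)/(s+1)$. Therefore $\ell(\mathbf 1_\Wc)=\mathbb E\,T_\pi(\Wc)$ for every $s$-set. Over the $s$-subsets of $[1:K-1]$, the average of $\ell(\mathbf 1_\Wc)$ is
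\[
G_t\big(\tfrac{s}{K-1},\dots,\tfrac{s}{K-1},0\big)=\frac{K-1-s}{s+1}+\frac{t+1-s}{\binom{t+2}{2}} .
\]
Let $J$ be the number of users after user $K$ in $\pi$. The sum of $T_\pi(\Wc)$ over the same subsets is $\binom{K-1}{s+1}+\binom Js$. Comparing the two expressions gives
\[
\mathbb E\binom{J}{t+1}=0,\qquad \mathbb E\binom Jt=\binom{K-1}{t}\Big/\binom{t+2}{t}>1 .
\]
The first relation forces $J\le t$, which contradicts the second.
\end{IEEEproof}

\subsection{Limits of XOR Delivery and of Uncoded Placement}

\begin{thm}
\label{thm:five}
Let $K=5$ and $N\ge5$.
\begin{itemize}
\item[(i)] For $\mv=(12,15,15,21,21)/42$, we have $R^*(\mv)=25/21<R_{\rm xor}(\mv)$.
\item[(ii)] For $\mv=(20,23,23,29,29)/50$, load $21/25$ is achievable if users may cache linear combinations of the bits of each single file. Under uncoded placement $R^*(\mv)>21/25$, by a margin independent of $N$.
\end{itemize}
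\end{thm}

\begin{IEEEproof}
\emph{(i)} Here $G_1(\mv)=25/21$, so Example~\ref{ex:five} is optimal. Suppose that an XOR scheme has the same load, and measure sizes in units of $1/42$. The total memory is $84$, so by (E1) every bit is cached by exactly two users. Hence no transmission serves more than three users.

The transmissions that serve user~$1$ have total length $30$, so the others have total length $20$. The others must carry all bits that are wanted by users $2,\dots,5$ and not cached by user~$1$. These amount to $2\cdot30=60$. So each of those transmissions serves three users and carries only such bits. It follows that $a_{\Sc\setminus\{k\}}=v_\Sc$ for every triple $\Sc\subseteq[2:5]$ and every $k\in\Sc$. All six pairs in $[2:5]$ therefore have size $5$, and $m_4=21$ gives $a_{\{1,4\}}=6$.

By (E3), all of $F_{d_5,\{1,4\}}$ is sent in transmission $\{1,4,5\}$. The piece for user~$1$ in that transmission comes from $F_{d_1,\{4,5\}}$. Thus $6\le v_{\{1,4,5\}}\le5$, a contradiction.

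\emph{(ii) Achievability.} We transpose the code of Example~\ref{ex:five}, a standard device for linear interference alignment. That code sends $\sum_kH_kF_{d_k}$ for fixed binary $50\times42$ matrices $H_k$. Let $E_k$ be the span of the coordinates that user $k$ does not cache. The dimensions of $E_1,\dots,E_5$ are $30,27,27,21,21$.

Decodability for distinct demands means that $H_k$ is injective on $E_k$, and that $H_kE_k$ meets $\sum_{j\ne k}H_jE_k$ only in zero. Choose a complement $I_k$ of $H_kE_k$ that contains the latter space. Then $H_j^{\mathsf T}I_k^\perp\subseteq E_k^\perp$ for $j\ne k$. Also, $H_k^{\mathsf T}$ maps $I_k^\perp$ bijectively onto $\mathrm{GF}(2)^{42}/E_k^\perp$.

Now let each file have $50$ symbols, and let user $k$ cache each file modulo $I_k^\perp$. This takes $50-\dim E_k$ symbols per file, as required. The server sends the $42$ symbols $\sum_jH_j^{\mathsf T}F_{d_j}$. User $k$ subtracts the contribution of known coset representatives and reduces modulo $E_k^\perp$. This removes every term with $j\ne k$ and reveals the missing part of $F_{d_k}$.

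\emph{(ii) Converse.} Use units of $1/50$. Suppose that a placement distribution satisfies~\eqref{eq:ic} with $R=42$, for unit weights, $T\in[1:3]$ and all numberings. Since $G_2(\mv)=42$, condition (E1) holds with $t=2$. Moreover, the three inequalities are tight in every numbering that sorts $\mv$.

The total memory is $124$, so the triples have total size $24$. For $T=3$, tightness and $\sum_kz_k=126=3R$ show that $|\Wc_{<k}|\le2$ whenever $a_\Wc>0$ and $k\notin\Wc$. So every triple contains user~$5$. Exchanging users $4$ and $5$, every triple also contains user~$4$. The bits cached by neither of these users therefore have size
\[
50-58+(24+a_{\{4,5\}})=16+a_{\{4,5\}}.
\]

Next average the equalities for $T=1$ over the orders $(1,2,3,4,5)$ and $(1,3,2,4,5)$. The sets that avoid user~$1$ have total size $30$. Among them, $\{2,3\}$ has coefficient $1$, the set $\{4,5\}$ has coefficient $3$, and all others have coefficient $3/2$. Hence
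\[
45-\tfrac12a_{\{2,3\}}+\tfrac32a_{\{4,5\}}=42,
\]
so $a_{\{2,3\}}\ge6$. The order $(5,4,1,2,3)$ with $T=1$ now gives $R\ge21+16+6=43$, a contradiction.

The inequalities assumed form a finite linear program that does not involve $N$. Its minimum exceeds $42$, and it bounds $R^*$ from below by~\eqref{eq:connect}.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

For equal caches, the index coding approach of~\cite{wtp} needed a stronger inner bound. For unequal caches it also needs a stronger outer bound. With $N\ge K$ and uncoded placement, the weighted bound gives closed-form converses for all cache sizes. They are exact in the regimes of Theorem~\ref{thm:weighted}, Corollary~\ref{cor:many} and Theorem~\ref{thm:near}. The load for a general profile remains open, and Theorem~\ref{thm:five} shows that determining it will require more than XOR schemes. We also do not know whether condition (a) can be relaxed to $w_1+\dots+w_n<\min\{A,C\}$.

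\end{document}
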